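# A Nearly Tight Lower Bound on the Nash Convergence Rate of Log-Barrier Bayesian Network Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that observes its parents' actions in a Bayesian network needs a larger policy table. We determine the worst-case cost of this enlargement for softmax policy gradient with log-barrier regularization, run with exact gradients from the uniform policy. Let $K$ be the largest table size per state. We construct cooperative Markov games in which reaching an $\epsilon$-Nash policy takes $K^2/\epsilon^2$ iterations, up to polylogarithmic factors, for every constant barrier coefficient and every constant stepsize up to the standard inverse-smoothness bound. The construction needs $\epsilon$ to be at most inverse-polylogarithmic in the problem parameters, and somewhat more agents than the largest in-degree. It matches the upper bound also in the number of states and the horizon and, under further conditions, in the mismatch coefficient. Two consequences follow. With $N$ binary agents, $4^N/\mathrm{poly}(N)$ iterations can be necessary at inverse-polynomial accuracy, which refutes a previously stated polynomial bound. Moreover, the exponent of $1/\epsilon$ cannot be lowered even on games with only $\mathrm{polylog}(1/\epsilon)$ joint actions.

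## 1 Introduction

In cooperative multi-agent reinforcement learning, a Bayesian network (BN) policy lets each agent react to the actions of a chosen set of parents [2]. Chen et al. [1] gave finite-time guarantees for tabular softmax BN policies trained with a log barrier. Their bound for reaching an $\epsilon$-Nash policy is polynomial in the number of agents, quadratic in $1/\epsilon$, and no larger for a dense network than for an empty one. If it held, action dependencies would cost no additional iterations. This paper asks what they do cost, and which factors of the bound a better analysis or a better barrier coefficient could remove.

The $O(\epsilon^{-2})$ analysis originates in the single-agent setting [3] and was carried over to product policies in [4, 5]. The lower bounds we know of concern other dynamics. Unregularized softmax policy gradient needs $\Omega(1/\epsilon)$ iterations [6] and can need exponentially many [7], which is the behavior the barrier is meant to prevent. Follow-the-regularized-leader can take exponential time in potential games [8]. For general smooth functions, $\epsilon^{-2}$ is the right rate for finding stationary points [9, 10], even in fixed dimension [11]. Those hard functions are not regularized values of small games, and a lower bound on the gradient norm does not give a lower bound on the Nash-gap.

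We show that the worst-case iteration complexity at the standard stepsize is

$$\widetilde\Theta\left(\frac{NM^2|\mathcal S|^2K^2}{(1-\gamma)^4\epsilon^2}\right),$$

where $M$ bounds the distribution mismatch and $K$ is the largest number of joint actions of an agent together with its parents. The lower bound is for exact gradients, uniform initialization and binary actions, in the parameter range of Assumption 2. One game defeats all constant barrier coefficients at once. Theorem 1 of [1] has the largest individual action space in place of $K$, and our games show that it fails as stated. We also use the tables of five agents as addressable memory. This makes $O(\log\log(1/\epsilon))$ agents enough to force nearly $\epsilon^{-2}$ iterations, so even a polynomial dependence on the joint action space cannot buy a better exponent.

## 2 Preliminaries

**Cooperative Markov Game.** A game has $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\mathcal A^1\times\dots\times\mathcal A^N$, a transition function, a shared reward $r:\mathcal S\times\mathcal A\to[0,1]$, a discount $\gamma\in[0,1)$ and an initial distribution $\mu$. For a joint policy $\pi$, let $V_\pi$ and $Q_\pi$ be the discounted value and action-value functions. The unnormalized visitation measure is $d^\pi_\mu(s)=\sum_{t\ge0}\gamma^t\Pr^\pi(s_t=s)$, with $s_0\sim\mu$.

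**Assumption 1** (Bounded mismatch). For all $\pi,\pi'$ and $s$, we have $0<d^{\pi'}_\mu(s)\le M\,d^\pi_\mu(s)$.

**Definition 1** ($\epsilon$-Nash Policy). A policy $\pi=(\pi^1,\dots,\pi^N)$ is $\epsilon$-Nash if

$$\text{Nash-gap}(\pi):=\max_i\max_{\bar\pi^i}V_{\bar\pi^i,\pi^{-i}}(\mu)-V_\pi(\mu)\le\epsilon .$$

## 3 Bayesian Network Joint Policy

Fix a directed acyclic graph (DAG) on the agents. Let $\mathcal P^i$ be the parents of agent $i$ and $\mathcal A^{\mathcal P^i}$ their joint action space. The tabular softmax BN policy is

$$\pi_\theta(a|s)=\prod_i\pi^i_\theta(a^i|s,a^{\mathcal P^i}),\qquad \pi^i_\theta(a^i|s,a^{\mathcal P^i})\propto\exp\big(\theta^i_{s,a^{\mathcal P^i},a^i}\big).$$

We call a pair $(s,a^{\mathcal P^i})$ a *row* of agent $i$. A deviation in Definition 1 may change any rows of one agent. The largest table size per state is

$$K:=\max_i|\mathcal A^{\mathcal P^i}||\mathcal A^i|\le|\mathcal A|.$$

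The local advantage is $A^i_\theta(s,a^{\mathcal P^i},a^i):=\mathbb E[Q_\theta(s,a)\mid a^{\mathcal P^i},a^i]-\mathbb E[Q_\theta(s,a)\mid a^{\mathcal P^i}]$, where $a\sim\pi_\theta(\cdot|s)$.

## 4 Learning dynamics

### 4.1 Policy gradient dynamics with log-barrier regularization

We study the objective and dynamics of [1]:

$$L_\lambda(\theta)=V_\theta(\mu)-\lambda\sum_i\mathbb E_{(s,a^{\mathcal P^i})\sim\mathrm{Unif}}\,\mathrm{KL}\big(\mathrm{Unif}_{\mathcal A^i},\pi^i_\theta(\cdot|s,a^{\mathcal P^i})\big),$$

$$\theta_0=0,\qquad\theta_{t+1}=\theta_t+\eta\nabla L_\lambda(\theta_t),\qquad\lambda\ge0,\quad 0<\eta\le1/\beta_\lambda. \tag{1}$$

Here $\beta_\lambda=\frac{8N}{(1-\gamma)^3}+\sum_i\frac{2\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}$, and $L_\lambda$ is $\beta_\lambda$-smooth [1, Lemma 4]. Written for the unnormalized visitation measure, the gradient [1, Lemma 1] is

$$\frac{\partial L_\lambda}{\partial\theta^i_{s,a^{\mathcal P^i},a^i}}=d^{\pi_\theta}_\mu(s)\,\pi_\theta(a^{\mathcal P^i}|s)\,\pi^i_\theta A^i_\theta+\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}\Big(\frac1{|\mathcal A^i|}-\pi^i_\theta\Big), \tag{2}$$

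with $\pi^i_\theta$ and $A^i_\theta$ evaluated at $(s,a^{\mathcal P^i},a^i)$. Define

$$T_\epsilon:=\inf\{t:\text{Nash-gap}(\pi_{\theta_t})\le\epsilon\},\qquad B:=\frac{M^2|\mathcal S|^2K^2}{(1-\gamma)\epsilon^2}.$$

We first record the upper bound that the argument of [1, 3] yields.

**Lemma 1** (Approximate stationary points are near-Nash, proof in Appendix A.1). Under Assumption 1, if $\|\nabla L_\lambda(\theta)\|_\infty\le\lambda/(|\mathcal S|K)$, then $\pi_\theta$ is $\lambda M$-Nash.

**Theorem 1** (Upper bound, proof in Appendix A.1). Under Assumption 1, the dynamics (1) with $\lambda=\epsilon/M$ satisfy $T_\epsilon\le2B/\eta$.

For $\eta=1/\beta_\lambda$ and $\epsilon\le1/(1-\gamma)$, this is the rate displayed in the introduction. The parent action space disappears from [1, Theorem 1] because Appendix A.3 of that paper uses a larger gradient threshold than its Lemma 2 permits.

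### 4.2 Lower bound on the convergence rate

The lower bound covers the following parameters, where $D$ is the largest in-degree.

**Assumption 2** (Parameter range). Let $D\ge0$, $N$ and $|\mathcal S|\ge2$ be integers, let $K=2^{D+1}$, and let $\ell:=\log_2\frac{M|\mathcal S|K}{(1-\gamma)\epsilon}$. For a sufficiently large absolute constant $\ell_0$:

1. $\ell\ge\ell_0$ and $(1-\gamma)\epsilon\le\ell^{-8}$.
2. Either (a) $N\ge D+10\ell$, or (b) $D\ge3\log_2\ell$ and $N\ge D+9\log_2\ell$.
3. Either $M=1$, or else $M\ge8$, $\gamma\ge1/2$ and $|\mathcal S|\ge\ell^2$.

The construction rests on a small polynomial on which softmax gradient ascent leaves a large improvement unused for a long time.

**Lemma 2** (A slow polynomial, proof in Appendices A.2 and A.3). There are absolute constants $C\ge1$ and $m_0$ such that, for every $m\ge m_0$, some polynomial $F$ of degree five in $2m+7$ variables $(x_v)_{v\in I}$ has the following properties. The absolute values of its coefficients sum to at most $Cm$. Further, let $\vartheta_0=0$, $x_t=\tanh\vartheta_t$ coordinatewise, and

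$$\vartheta_{t+1}=\vartheta_t+h\big(\rho_t\nabla(F\circ\tanh)(\vartheta_t)-w\,x_t\big), \tag{3}$$

where $0<h\le m^{-2}$, $0\le w\le2^{-m}/m$, $\rho_t\in[0,1]$, and $\rho_t\ge1/2$ whenever $ht\ge m^{-2}$. Then

$$\max_{v\in I}\,(1-x_{t,v})\,\partial_vF(x_t)\ge\tfrac1{20}\qquad\text{whenever }C2^m\le ht\le4^m.$$

**Theorem 2** (Lower bound, proof in Appendices A.4 to A.7). Under Assumption 2, there are a DAG with largest in-degree $D$ on $N$ binary-action agents, and a game with $|\mathcal S|$ states satisfying Assumption 1, such that for every $\lambda\ge0$ and every $0<\eta\le1/\beta_\lambda$ the dynamics (1) satisfy

$$T_\epsilon>\frac{B}{\eta\,\ell^{13}}.$$

Theorems 1 and 2 differ by a factor of $2\ell^{13}$.

The difficulty is that the barrier steadily raises the probability of any neglected profitable action. To keep the Nash-gap large, the profitable action must keep changing. The polynomial of Lemma 2 arranges this with a gear train: complex variables of modulus about one, tied together by $z_{j+1}\approx z_j^2$. Pushing the first gear through a small angle turns the last one about $2^m$ times, and each turn takes time about $2^m$. Four *witness* variables become profitable in turn as the last gear rotates. Each loses on average over a full turn, so none is ever adopted. The gear train is a constant-speed complex variant of Nesterov's Chebyshev–Rosenbrock function [12].

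To turn $F$ into a game we keep five identical copies of each variable. Replicating variables is a known way to make a potential multilinear; see [13, 14]. In case (b), each of five agents stores one copy of all the variables in its table and is queried at a random address, as in a multi-prover game. Its parents generate the address by a jointly controlled lottery [15], so no single parent has a gradient that would bias it. The remaining states keep the Nash-gap large while the gears start up, and throughout the run if $\lambda$ is large enough to disturb them.

**Corollary 1** (Nearly fully-correlated networks, proof in Appendix A.7). Fix $\gamma$. For all large $N$ there are a two-state game with $M=1$ and $N$ binary-action agents, and a DAG missing only $O(\log^2N)$ of the $N(N-1)/2$ possible edges, on which every run of (1) has $T_\epsilon=\Omega(4^N/N^{12})$ for $\epsilon=N^{-9}$.

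On these games the bound stated in [1, Theorem 1] is polynomial in $N$. The true number of iterations is nearly the square of the number of joint actions.

**Corollary 2** (Small games, proof in Appendix A.7). Fix $\gamma$. For all small $\epsilon$ there are a two-state game with $M=1$ and $|\mathcal A|=O(\log^{12}(1/\epsilon))$, and a DAG, on which every run of (1) has $T_\epsilon=\Omega(\epsilon^{-2}/\log^{13}(1/\epsilon))$.

Thus no bound of the form $\mathrm{poly}(N,|\mathcal A|,|\mathcal S|,M,\frac1{1-\gamma})\cdot\epsilon^{-2+c}$ with $c>0$ holds for all networks. Finally, case (a) with $D=0$ gives the nearly $\epsilon^{-2}$ lower bound for the product policies of [4, 5], using $O(\ell)$ agents.

## 5 Limitations

The lower bound concerns the dynamics (1), in the worst case over games and networks. It uses symmetries that exact gradients and uniform initialization preserve, and we do not show that it survives noise or random initialization. It does not cover annealed barrier coefficients or the fully-correlated network itself. The constant $\ell_0$ is very large, and the powers of $\ell$ are not optimized.

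## A Proof of Theorem 1 and Theorem 2

### A.1 Proof of Lemma 1 and Theorem 1

Each partial derivative in (2) is at most $\lambda/(|\mathcal S||\mathcal A^{\mathcal P^i}||\mathcal A^i|)$. Cancelling this term and dividing by $\pi^i_\theta$ gives

$$d^{\pi_\theta}_\mu(s)\,\pi_\theta(a^{\mathcal P^i}|s)\,A^i_\theta(s,a^{\mathcal P^i},a^i)\le\frac{\lambda}{|\mathcal S||\mathcal A^{\mathcal P^i}|}.$$

Let $\bar\pi$ differ from $\pi_\theta$ only for agent $i$. At each state, this changes neither the law of $a^{\mathcal P^i}$ nor the law of the other actions given $(a^{\mathcal P^i},a^i)$. The performance difference lemma therefore gives

$$V_{\bar\pi}(\mu)-V_\theta(\mu)=\sum_{s,a^{\mathcal P^i},a^i}d^{\bar\pi}_\mu(s)\,\pi_\theta(a^{\mathcal P^i}|s)\,\bar\pi^i(a^i|s,a^{\mathcal P^i})\,A^i_\theta(s,a^{\mathcal P^i},a^i)\le\lambda M.$$

This proves Lemma 1. With $\lambda=\epsilon/M$, every $t<T_\epsilon$ then has $\|\nabla L_\lambda(\theta_t)\|_2>\epsilon/(M|\mathcal S|K)$. By smoothness, each step raises $L_\lambda$ by at least $\frac\eta2\|\nabla L_\lambda(\theta_t)\|_2^2$. Since $L_\lambda(0)\ge0$ and $L_\lambda\le1/(1-\gamma)$, we get $T_\epsilon\le2B/\eta$. □

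### A.2 The gear train

In A.2 and A.3, constants in $O(\cdot)$ do not depend on $\delta$, $m$ or $t$. We fix a sufficiently small absolute constant $\delta>0$ and then take $m_0$ large in terms of $\delta$. We treat $\mathbb C^{m+1}$ as a real Euclidean space. Define

$$\Psi(z)=\frac18\sum_{j=0}^m(|z_j|^2-1)^2+\frac12\sum_{j=0}^{m-1}|z_{j+1}-z_j^2|^2,\qquad G(z)=\delta^2\,\mathrm{Im}\,z_0-\Psi(z),\qquad\nu=\delta^22^{-m}.$$

**Lemma 3** (Steady rotation). Suppose that $\|z^0-(1,\dots,1)\|\le\delta$ and that, for $t<T$,

$$z^{t+1}=z^t+h_t(g_t+f_t),\qquad g_t=\nabla G(z^t),\quad 0<h_t\le\delta,\quad\|f_t\|\le\delta(\|g_t\|+\nu).$$

Let $\tau_t=\sum_{t'<t}h_{t'}$ and assume $\tau_T\le4^m$. Then $|z^t_j|=1+O(\delta)$ for all $j$ and $t\le T$. Moreover, arguments $\varphi_t$ of $z^t_m$ can be chosen so that

$$\varphi_{t+1}-\varphi_t=h_t\nu\big(\tfrac34+O(\delta)\big)\qquad\text{whenever }t<T\text{ and }\tau_t\ge2\ln(1/\nu). \tag{4}$$

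*Proof.* **Step 1: the penalty stays small.** Each term of $\Psi$ involves at most two adjacent coordinates. Hence, on $\{\max_j|z_j|\le3\}$, the Hessian of $\Psi$ has operator norm $O(1)$ and is $O(1)$-Lipschitz, and $\|\nabla\Psi\|=O(\sqrt\Psi)$.

Initially $\Psi=O(\delta^2)$. Suppose $\Psi\le\delta$ at all times up to $t$. Each step taken from these points stays in the region above, so Taylor's formula gives, for $t'\le t$,

$$G(z^{t'+1})-G(z^{t'})\ge h_{t'}\|g_{t'}\|^2-O(h_{t'}\delta)(\|g_{t'}\|^2+\nu^2)\ge-h_{t'}\nu^2.$$

The total loss is at most $4^m\nu^2=\delta^4$, so $\Psi(z^{t+1})=O(\delta^2)\le\delta$. By induction, at all times,

$$|z_j|=1+O(\delta),\qquad z_{j+1}=z_j^2+O(\delta),\qquad\|g_t\|=O(\delta),\qquad\|z^{t+1}-z^t\|=O(h_t\delta). \tag{5}$$

**Step 2: the Hessian in a rotating frame.** Let $U_t$ be the orthogonal map that multiplies coordinate $j$ by $z^t_j/|z^t_j|$. The second derivative of $\Psi$ in a direction $\xi$ is

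$$\sum_j\Big[(\mathrm{Re}\,\bar z_j\xi_j)^2+\tfrac12(|z_j|^2-1)|\xi_j|^2\Big]+\sum_{j<m}\Big[|\xi_{j+1}-2z_j\xi_j|^2-2\,\mathrm{Re}\big(\overline{(z_{j+1}-z_j^2)}\,\xi_j^2\big)\Big].$$

Substitute $\xi=U_t\zeta$ and use (5). On the whole segment from $z^t$ to $z^{t+1}$ we get $U_t^{-1}\nabla^2\Psi\,U_t=H+O(\delta)$ in operator norm, where

$$\langle\zeta,H\zeta\rangle=\sum_j(\mathrm{Re}\,\zeta_j)^2+\sum_{j<m}|\zeta_{j+1}-2\zeta_j|^2.$$

Define $E:\mathbb R^{m+1}\to\mathbb R^m$ by $(Ea)_j=a_{j+1}-2a_j$. The triangle inequality gives $\|y\|\le\|E^\top y\|\le3\|y\|$. The map $H$ acts as $\mathrm{Id}+E^\top E$ on real parts and as $E^\top E$ on imaginary parts. Its kernel is therefore spanned by $\zeta^*=(\mathrm i\,2^{j-m})_j$, and its other eigenvalues lie in $[1,10]$. Also $\|\zeta^*\|^2=\frac43+O(\delta)$.

**Step 3: the gradient aligns with the kernel.** Put $\hat g_t=U_t^{-1}g_t$. By (5), $\|U_{t+1}-U_t\|=O(h_t\delta)$. Integrating the Hessian along the step gives

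$$\hat g_{t+1}=(\mathrm{Id}-h_tH)\hat g_t+O\big(h_t\delta(\|g_t\|+\nu)\big). \tag{6}$$

The rotations $z_j\mapsto e^{\mathrm i\alpha2^{j-m}}z_j$ preserve $\Psi$. Differentiating $G$ along them gives the exact identity $\langle\nabla G,(\mathrm i\,2^{j-m}z_j)_j\rangle=\nu\,\mathrm{Re}\,z_0$. Hence

$$\langle\hat g_t,\zeta^*\rangle=\nu\,\mathrm{Re}\,z^t_0+O(\delta\|g_t\|). \tag{7}$$

Let $p_t$ be the norm of the component of $\hat g_t$ orthogonal to $\zeta^*$. By (7), $\|g_t\|=O(p_t+\nu)$. Then (6) gives $p_{t+1}\le(1-h_t/2)p_t+O(h_t\delta\nu)$. Therefore

$$p_t=O(\delta e^{-\tau_t/2}+\delta\nu),\qquad\|g_t\|=O(\delta e^{-\tau_t/2}+\nu). \tag{8}$$

**Step 4: the first gear barely moves.** Choose arguments $\varphi_{j,t}$ of $z_j^t$ continuously along the piecewise linear path, starting near zero. By (5), $\varphi_{j+1,t}-2\varphi_{j,t}$ is always within $O(\delta)$ of $2\pi\mathbb Z$. It starts near zero and changes by $O(\delta)$ per step, so it remains $O(\delta)$. Summing a geometric series gives $\varphi_{0,t}=2^{-m}\varphi_{m,t}+O(\delta)$.

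By (8), the path has length $O(\delta+\nu4^m)=O(\delta2^m)$. Thus $\varphi_{m,t}=O(\delta2^m)$, so $\varphi_{0,t}=O(\delta)$ and $\mathrm{Re}\,z^t_0=1+O(\delta)$.

For $\tau_t\ge2\ln(1/\nu)$, equations (7) and (8) now give $\hat g_t=\frac34\nu\zeta^*+O(\delta\nu)$ and $\|f_t\|=O(\delta\nu)$. So $z_m^{t+1}/z_m^t=1+h_t\nu(\frac34\mathrm i+O(\delta))$, which proves (4). □

### A.3 Proof of Lemma 2

Put $\sigma=\delta^5\nu$ and $\omega=\delta\sigma$. The $2m+7$ variables are:

- the real and imaginary parts of $\delta(z_j-1)$, for $0\le j\le m$;
- a *clock* $y$;
- four *witnesses* $2q_k-1$, for $0\le k\le3$.

Define

$$c_k=\tfrac34+\tfrac12\mathrm{Re}(\mathrm i^{-k}z_m),\qquad b_k=y^3c_k-1,\qquad F=\delta^2G(z)+\sigma y+\sum_{k=0}^3q_kb_k.$$

This polynomial has degree five. Its coefficient sum is at most $Cm$, with $C$ depending only on $\delta$. We enlarge $C$ so that $C\ge2001\delta^{-7}$. Whenever $|z_m|=1+O(\delta)$, we have $0\le c_k\le1.3$. Write $\vartheta^y$ for the clock's coordinate of $\vartheta$.

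**Start-up.** Let $t_0$ be the first time with $ht\ge m^{-2}$, so that $ht_0\le2m^{-2}$. On the cube $[-1,1]^I$ we have $\|\nabla F\|\le5Cm$. Hence $\|\vartheta_t\|\le2m^{-2}(5Cm+1)\le\delta^2$ for $t\le t_0$. During this period the clock's increments have size at most $h(\sigma+16y^2+w)$, which is at most $3h\sigma$ while $|y|\le\sigma$. So $|\vartheta^y_{t_0}|\le\sigma$.

For $t\ge t_0$ put $h_t=h\rho_t$ and $\tau_t=\sum_{t_0\le t'<t}h_{t'}$. Then (3) reads

$$\vartheta_{t+1}=\vartheta_t+h_t\big(\nabla(F\circ\tanh)(\vartheta_t)+e_t\big),\qquad\|e_t\|\le2w\sqrt{2m+7}\le\omega.$$

We prove by induction that, as long as $\tau_t\le4^m$,

$$|y|^3q_k\le4\sigma/\delta\qquad\text{for all }k. \tag{9}$$

**The gears, assuming (9).** Consider a step at which (9) holds and all $|z_j|\le2$. The gear variables are $O(\delta)$ before and after the step, so $\tanh'=1+O(\delta^2)$ along it. The gradient of $\delta^2G$ in these variables is $\delta g_t$, and that of $\sum_kq_kb_k$ has norm $O(\sigma/\delta^2)$. By the mean value theorem, $z^{t+1}=z^t+h_t(g_t+f_t)$ with

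$$\|f_t\|=O(\delta^2\|g_t\|+\sigma/\delta^3+\omega/\delta)=O(\delta^2)(\|g_t\|+\nu).$$

Consequently, if (9) holds at all times before $t$, then Lemma 3 applies step by step from $t_0$ through $t$. We may use its conclusions to prove (9) at time $t$.

**The witness recursion.** Fix $k$ and drop it from the notation. Let $u=(1-q)/q=e^{-2\vartheta^q}$, where $\vartheta^q$ is the witness's coordinate of $\vartheta$. Its increment is $h_t(2q(1-q)b+e)$ with $|e|\le\omega$. Since $\exp(-a)\ge1-a$ and $uq=1-q$,

$$u_{t+1}\ge(1-2h_t\omega)u_t-4h_t(1-q_t)^2b_t. \tag{10}$$

**First phase.** Let $t_1$ be the first time with $\tau_t\ge\delta/\sigma$. For $t_0\le t\le t_1$ we have $\sigma(1+\tau_t)\le2\delta$. We claim that

$$|\vartheta^y_t|\le3\sigma(1+\tau_t),\qquad u_t\ge0.9+\tau_t/2\quad\text{for each witness}.$$

Both bounds hold at $t_0$. They imply $|y|\le6\delta$ and $q\le2/(1+\tau_t)$. Hence $|y|q\le6\sigma$, which gives (9).

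The clock's increment then has size at most $h_t(\sigma+O(\delta\sigma)+\omega)\le3h_t\sigma$, which preserves the first bound. Also $b\le-3/4$ and $(1-q)^2\ge1/5$, so (10) gives $u_{t+1}\ge(1-2h_t\omega)u_t+0.6h_t$. This preserves the second bound, because $2\omega(0.9+\tau_t/2)\le4\delta^2\le0.1$.

**Second phase.** For $t\ge t_1$, equation (4) applies because $\delta/\sigma\ge2\ln(1/\nu)$. Put

$$\psi_t=\varphi_t-\frac{k\pi}2,\qquad\tilde u_t=u_t+\frac8{3\nu}\sin\psi_t.$$

Then $|\tilde u_t-u_t|\le\delta/(12\sigma)$. We claim that $\tilde u_t\ge\delta/(3\sigma)$. This holds at $t_1$, where $u\ge\delta/(2\sigma)$. It implies $q_t\le4\sigma/\delta\le\delta$, which gives (9).

Since $c_k\ge0$ and $y\le1$, we have $b\le c_k-1=-\frac14+\frac12\cos\psi_t+O(\delta)$. As $|b|\le3$ and $q\le\delta$, it follows that

$$-4(1-q)^2b\ge1-2\cos\psi_t-O(\delta).$$

By (4), the term $\frac8{3\nu}\sin\psi_t$ changes by $h_t(2\cos\psi_t+O(\delta))$ in one step. Adding this to (10) cancels the cosines. Using $\omega/\nu\le\delta$, we obtain

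$$\tilde u_{t+1}\ge(1-2h_t\omega)\tilde u_t+h_t/2.$$

This preserves the claim, because $2\omega\cdot\delta/(3\sigma)\le1/2$. The induction for (9) is complete.

**Some witness is always profitable.** Since all $c_k\ge0$, the clock's increment is at least $h_t\sigma(1-y^2-\delta)$. This is at least $h_t\sigma/200$ when $|y|\le0.995$, and at least $-h_t\sigma\delta$ always. We have $\operatorname{artanh}0.995<3$. So $y$ passes $0.995$ before $\tau_t$ reaches $1000/\sigma$, and it stays above $0.99$ afterwards.

At any such later time, some $k$ has $\mathrm{Re}(\mathrm i^{-k}z_m)\ge|z_m|/\sqrt2\ge0.7$. For this witness, $b_k\ge0.99^3\cdot1.1-1>0.06$ and $q_k\le\delta$. Its variable $x_v=2q_k-1$ satisfies

$$(1-x_v)\,\partial_vF=(1-q_k)b_k\ge1/20.$$

Finally, $ht/2-m^{-2}\le\tau_t\le ht$. Hence $C2^m\le ht\le4^m$ implies $1000/\sigma\le\tau_t\le4^m$. □

### A.4 The network and the game

From here on, $C$ is the constant of Lemma 2 and $\ell$ is sufficiently large. Put

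$$J=(1-\gamma)V_\theta(\mu),\qquad\bar\epsilon=(1-\gamma)\epsilon,\qquad\bar\lambda=(1-\gamma)\lambda,\qquad\bar\eta=\frac\eta{1-\gamma},\qquad Z=2^\ell=\frac{M|\mathcal S|K}{\bar\epsilon}.$$

We must show that some unilateral deviation raises $J$ by more than $\bar\epsilon$ whenever $\bar\eta t\le Z^2/\ell^{13}$.

All actions are $\pm1$. For a row of agent $i$, let $\vartheta=(\theta_{+}-\theta_{-})/2$, so that the row's mean action is $x=\tanh\vartheta$. The dynamics (1) become

$$\vartheta\leftarrow\vartheta+\frac{\bar\eta}2\Big[(1-x^2)\frac{\partial J}{\partial x}-\frac{\bar\lambda x}{|\mathcal S||\mathcal A^{\mathcal P^i}|}\Big]. \tag{11}$$

Take $F$ from Lemma 2 with $m=\lfloor\log_2(Z/\ell^{10})\rfloor$. Then $|I|\le2\ell$. Note also that $D\le\ell$.

**Network.** Some agents are *pads*. They are linearly ordered, and each is a parent of all later pads and of all other agents.

- In case (a) of Assumption 2 there are $D$ pads and $5|I|$ *registers*, indexed by $(j,v)\in\{1,\dots,5\}\times I$. Set $n=1$, and let $X^j_v$ be the action of register $(j,v)$.
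- In case (b), let $n\le4\ell$ be the least power of two with $n\ge|I|$, and identify $I$ with a subset of $\{\pm1\}^{\log_2n}$. There are $D-2\log_2n$ pads and five registers. Each register has $2\log_2n$ further parents of its own, called *coins*. Its *address* is the coordinatewise product of the first and second halves of its coins' actions. Let $X^j_v$ be $n$ times the action of register $j$ if its address is $v$, and zero otherwise.

This uses at most $D+10\ell$ agents in case (a), and $D+8\log_2n+5\le D+9\log_2\ell$ agents in case (b). Any remaining agents affect nothing. Registers have in-degree $D$, and no agent has more. The stepsize condition gives $\bar\eta\le1/8$ and $\bar\eta\bar\lambda/(|\mathcal S|2^D)\le1/2$.

**Main state.** Define $\hat F(x^1,\dots,x^5)$ by replacing each monomial $x_{v_1}\cdots x_{v_k}$ of $F$ with the average of $x^{j_1}_{v_1}\cdots x^{j_k}_{v_k}$ over distinct $j_1,\dots,j_k\in\{1,\dots,5\}$. Then $\hat F$ is symmetric and affine in each $x^j$. At $x^1=\dots=x^5=x$ it equals $F(x)$, and $\partial\hat F/\partial x^j_v=\partial_vF(x)/5$.

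The *main state* is absorbing, has initial probability $1/2$, and cannot be entered from other states. With $\kappa=\ell^{-7}$, its reward is

$$\frac{\text{length of the initial run of pads playing }+1}{2\ell}+\mathbf 1[\text{all pads play }+1]\Big(\frac14+\kappa\hat F(X^1,\dots,X^5)\Big).$$

Since $|\kappa\hat F(X)|\le\kappa n^5Cm\le1/4$, the reward lies in $[0,1]$.

**Side states.** Fix one register and call it the *lag agent*. Only its action matters in the other states. A *training state* is absorbing, with reward $1$ if the lag agent plays $+1$ and reward $0$ otherwise. Put $\Delta=9\bar\epsilon$.

- If $M=1$, there are $R=|\mathcal S|-1$ training states, each with initial probability $1/(2R)$.
- If $M\ge8$, there are $R=|\mathcal S|-3$ training states, each with initial probability $1/(MR)$. There is an absorbing *safe state* with reward $1-\Delta$ and initial probability $\frac14-\frac1M$. There is also a *fork* with reward $0$ and initial probability $\frac14$. At the fork, the lag agent's action $+1$ leads to a uniformly random training state, and $-1$ leads to the safe state.

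For $M=1$, visitation does not depend on the policy. For $M\ge8$, it varies by a factor of at most $1+M/4$ at training states, at most $3$ at the safe state, and not at all elsewhere. So Assumption 1 holds. The rows of the main state and those of the side states contribute separate terms to $J$, so they evolve separately.

### A.5 The main state

**Lemma 4** (Small barrier coefficients). If $\lambda<10^4\epsilon/M$, then a unilateral deviation raises $J$ by at least $\ell^{-7}/400$ whenever $80CZ/\ell^2\le\bar\eta t\le Z^2/\ell^{13}$.

*Proof.* Let $\rho_t$ be the probability that all pads play $+1$ in the main state. Consider the registers' main-state rows in which all pads play $+1$. Label such a row $v\in I$ if it belongs to a register $(j,v)$ in case (a), or if it has address $v$ in case (b). Each copy $j$ has $n$ rows labelled $v$.

**Symmetry.** We show by induction that all coins remain uniform and that all rows labelled $v$ share one mean $x_v$. Assume this holds at time $t$.

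Fixing one coin to either value leaves its register's address uniform. The law of the register's action at an address in $I$ depends only on that address. So $J$ has zero derivative in each coin's rows, and by (11) the coins stay uniform.

Given that all pads play $+1$, the vectors $X^1,\dots,X^5$ are independent. The mean of $X^j_v$ is the average of the means of the $n$ rows of copy $j$ labelled $v$. So the derivative of $J$ in the mean of any such row is

$$\frac12\cdot\rho_t\kappa\cdot\frac1n\cdot\frac{\partial_vF(x)}5.$$

These rows therefore receive equal updates, which completes the induction. By (11), they follow (3) with

$$h=\frac{\bar\eta\kappa}{20n}\le m^{-2},\qquad w=\frac{10n\bar\lambda}{\kappa|\mathcal S|2^D}=O\Big(\frac{\ell^8}Z\Big)\le\frac{2^{-m}}m.$$

**The pads settle quickly.** If there are no pads, then $\rho_t=1$. Otherwise consider, for each pad, the row in which all earlier pads play $+1$, and let $x$ be its mean. Both terms of the reward make $\partial J/\partial x$ nonnegative. Also $\bar\lambda\le10^4\ell^{-8}\le1/(64\ell^2)$. By (11), $x$ stays nonnegative and falls by at most $1/(2\ell)$ in one step.

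Suppose that the means of all earlier pads stay at least $1-1/\ell$ from some time on. The row is then used with probability at least $1-D/(2\ell)\ge1/2$. The first term of the reward gives $\partial J/\partial x\ge1/(16\ell)$. So whenever $x\le1-1/(2\ell)$, the row's parameter $\vartheta$ grows by at least $\bar\eta/(128\ell^2)$. After $O(\ell^3/\bar\eta)$ further steps, $x\ge1-1/\ell$ holds permanently.

By induction over the pads, $\rho_t\ge1/2$ after $O(\ell^4/\bar\eta)$ steps. At that point $ht=O(\ell^{-3})\le m^{-2}$. Thus all hypotheses of Lemma 2 hold.

**The deviation.** We have $20\ell^7\le\bar\eta/h\le80\ell^8$ and $Z/(2\ell^{10})\le2^m\le Z/\ell^{10}$. So the stated range of $t$ lies within $C2^m\le ht\le4^m$. Take the variable $v$ given by Lemma 2. Let the register holding its first copy play $+1$ in all its rows labelled $v$. Since $\hat F$ is affine in that copy, $J$ rises by

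$$\frac12\rho_t\kappa\,(1-x_v)\frac{\partial_vF(x)}5\ge\frac\kappa{400}.\qquad\square$$

### A.6 The side states

**Lemma 5** (Early times and large barrier coefficients). The Nash-gap exceeds $\epsilon$ whenever $\bar\eta t\le Z/10^4$. If $\lambda\ge10^4\epsilon/M$, it exceeds $\epsilon$ whenever $\bar\eta t\le Z^2$.

*Proof.* The following symmetry is preserved in the side states. All agents except the lag agent are uniform. The lag agent plays $-1$ with one probability $u$ in all training rows, and plays $+1$ with one probability $p$ in all fork rows. Indeed, its action is then independent of its parents, so the other agents have zero gradient, and each of its rows is used with conditional probability $2^{-D}$.

Suppose the lag agent switches to $+1$ in all side states. Then $J$ rises by $u/2$ if $M=1$, and by at least $\frac\gamma4(pu+(1-p)\Delta)$ if $M\ge8$. When $u\ge2\Delta$, both gains are at least $\Delta/8>\bar\epsilon$. It therefore suffices to control the first time $t_2$ with $u<2\Delta$. Assume $\bar\eta t_2\le Z^2$, since otherwise there is nothing to prove.

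Put $g=\bar\eta2^{-D}$, $\Lambda=\bar\lambda/|\mathcal S|$ and $Y=\ln\frac{1-u}u$. By (11),

$$Y_{t+1}-Y_t=g\Big[\frac{2u(1-u)W}R-\Lambda(1-2u)\Big],\qquad W=\begin{cases}1/2,&M=1,\\1/M+\gamma p/4,&M\ge8.\end{cases} \tag{12}$$

Let $t_1<t_2$ be the last earlier time with $u>64\Delta$. It exists because $u_0=1/2$. Each step raises $Y$ by at most $1/32$, so

$$Y_{t_2}-Y_{t_1+1}\ge\ln32-\tfrac1{32}>3. \tag{13}$$

For $t_1<t<t_2$ we have $2\Delta\le u\le64\Delta\le1/4$. In both cases $R\ge|\mathcal S|/2$. Define

$$\Gamma=\frac g{|\mathcal S|}\Big(\frac{256\Delta}M-\frac{\bar\lambda}4\Big).$$

If $M=1$, then (12) gives $Y_{t+1}-Y_t\le\Gamma$ at these times.

If $M\ge8$, we also track $\alpha=\ln\frac p{1-p}$, which satisfies

$$\alpha_{t+1}-\alpha_t=g\Big[-\frac\gamma2p(1-p)(u-\Delta)+\Lambda(1-2p)\Big]. \tag{14}$$

Before $t_2$ the first term is nonpositive. Since $g\Lambda\le1/2$ and $|1-2p|\le|\alpha|/2$, we have $\alpha_t\le0$ for $t\le t_2$. Each of these steps lowers $\alpha$ by at most $ge^\alpha/2$, so $e^{-\alpha_{t+1}}\le e^{-\alpha_t}+g$. Hence $\alpha_{t_2}\ge-\ln(1+Z^2)\ge-2\ell$.

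For $t_1<t<t_2$, equation (14) gives $g\gamma pu/8\le\alpha_t-\alpha_{t+1}+g\Lambda$. Substituting this into (12) and using $R\ge16$ gives

$$Y_{t+1}-Y_t\le\frac4R(\alpha_t-\alpha_{t+1})+\Gamma.$$

The first terms on the right sum to at most $8\ell/R\le1$.

In both cases, (13) now gives $(t_2-t_1-1)\Gamma\ge2$. This requires $\Gamma>0$, that is, $\lambda<9216\,\epsilon/M$. It also requires

$$\bar\eta t_2\ge\frac{2\cdot2^D|\mathcal S|M}{256\Delta}=\frac Z{2304}.$$

Both statements follow. □

### A.7 Proof of Theorem 2 and the corollaries

*Theorem 2.* The game of A.4 depends on neither $\lambda$ nor $\eta$. If $\lambda\ge10^4\epsilon/M$, Lemma 5 covers all $t$ with $\bar\eta t\le Z^2$. Otherwise, Lemma 5 covers $\bar\eta t\le Z/10^4$, and Lemma 4 covers the remaining times up to $\bar\eta t=Z^2/\ell^{13}$. Here we use $80C/\ell^2\le10^{-4}$ and $\ell^{-7}/400>\ell^{-8}\ge\bar\epsilon$. Hence $\eta T_\epsilon>(1-\gamma)Z^2/\ell^{13}=B/\ell^{13}$. □

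*Corollary 1.* Take $|\mathcal S|=2$, $M=1$ and $D=N-\lceil9\log_2(2N)\rceil$. For large $N$ we have $\ell_0\le\ell\le2N$, and Assumption 2 holds in case (b). Since $K\ge2^N/(2N)^9$, we have $B=\Omega(4^N)$. Also $1/\eta\ge8N$, so Theorem 2 gives the bound. Every missing edge joins two agents that are not pads, and there are $O(\log N)$ such agents. □

*Corollary 2.* Take $|\mathcal S|=2$ and $M=1$. With $\ell'=2\log_2(1/\epsilon)$, let $D=\lceil3\log_2\ell'\rceil$ and $N=D+\lceil9\log_2\ell'\rceil$. For small $\epsilon$ we have $\ell_0\le\ell\le\ell'$, and Assumption 2 holds in case (b). Then $|\mathcal A|=2^N\le4(\ell')^{12}$ and $B/\eta\ge\epsilon^{-2}$, so Theorem 2 gives the bound. □
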